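# Maximum Entropy Selection in Empirical Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the nonparametric empirical Bayes estimator when the prior is not identified. If the likelihood has a cusp, as it does with Laplace or gamma errors, the estimator converges almost surely to those priors in the identified set that maximize an explicit Rényi entropy. This holds in every dimension, allows infinite-dimensional identified sets, and requires no smoothness of the true prior. For very smooth kernels on the circle, Burg's entropy governs the selection for most sample sizes, and convergence can fail along the others.

## 1. Introduction

In the empirical Bayes (EB) model of Robbins (1956), each unit has a hidden type, drawn from an unknown prior, and produces an outcome whose law given the type is known. The prior is usually estimated by nonparametric maximum likelihood (NPMLE). When different priors give different laws to the outcome, the NPMLE is consistent (Kiefer and Wolfowitz, 1956). In many models, however, a whole set of priors generates the same data. Examples include the discrimination model of Kline and Walters (2021) and the continuous mixtures of Le et al. (2026). Ignatiadis and Wager (2022) and Gu, Ignatiadis and Shaikh (2025) study inference in this situation.

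Dardanoni and Demichelis (2024) interpret the NPMLE as a rational expectations equilibrium, that is, a coherent and stable fixed point of Bayesian updating. They show that, under a genericity condition, it can be unique even though the prior is not identified. Their Theorem 4 places its limit points among the best fitting priors, and their Corollary 1 obtains convergence by assuming identification. This leaves open the question that their uniqueness result raises. If each sample singles out one prior, which one is singled out in the long run?

We answer this question for likelihoods with a cusp. Priors in the identified set fit the population equally well, but they differ in how much sampling noise their neighbors can fit. We compute this advantage to leading order and find that it is a deterministic entropy. The fixed points therefore converge to the priors of maximum entropy, although no penalty or reference prior enters their definition. This is our main result, Theorem 1. It implies that EB estimates of an unidentified quantity can converge to a definite value, and that this value is in general wrong.

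To our knowledge, earlier work does not determine this limit. Redner (1981) proves convergence to the identified set as a whole, and Greenshtein and Ritov (2021) discuss the resulting inconsistency of the NPMLE. Liu and Shao (2003) treat unidentified models in which the likelihood ratio stays bounded in probability, whereas ours typically diverges. Recent results on uniqueness (Wang, 2026) and on Laplace errors (Xiong, Ju and Rao, 2026) concern identified models. Some algorithms are known to break exact ties by entropy (Byrne, 1993), but our selection is a property of the estimator, however it is computed.

The closest precedents for our formula are the error integrals for the Grenander estimator (Groeneboom, Hooghiemstra and Lopuhaä, 1999) and Zador's (1982) quantization theorem, whose division of space into cubes we borrow. We also use localized Gaussian suprema, as in Chatterjee (2014), and Lindeberg's replacement method, as in Chatterjee (2006).

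Section 2 describes the model. Section 3 states Theorem 1, and then Theorem 2 on smooth kernels. All proofs are in the Appendix.

## 2. Setting

Types $t$ lie in a compact metric space $T$, and the set $\mathcal P(T)$ of priors carries the weak topology. Outcomes lie in $X$, which is an open subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The conditional density $p(x\mid t)$ is jointly continuous. Write $f_\pi(x)=\int p(x\mid t)\,d\pi(t)$. The observations $x_1,x_2,\dots$ are independent with density $f=f_{\pi_0}$, which we assume positive on $X$.

The average posterior after $n$ observations is
$$h(\pi)(dt)=(1+\Delta_\pi(t))\,\pi(dt),\qquad \Delta_\pi(t)=\frac1n\sum_{i=1}^n\frac{p(x_i\mid t)}{f_\pi(x_i)}-1 .$$
Dardanoni and Demichelis ask two things of a prior.

**Property 1 (Coherence).** $h(\pi)=\pi$.

**Property 2 (Stability).** $\Delta_\pi(t)\le0$ for every $t$.

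We call a prior with both properties a *stable fixed point*, and write $\bar\pi_n$ for any one of them. They are exactly the maximizers of the concave function
$$L_n(\pi)=\sum_{i=1}^n\log\frac{f_\pi(x_i)}{f(x_i)}$$
(Lindsay, 1995). The *identified set* is the compact convex set $\Pi_0=\{\pi:f_\pi=f\}$.

**Example 1.** Each unit reports a quantity $\theta\in[0,1]$ with error. Some units tend to overstate it and others to understate it, so $t=(\theta,\pm)$ and $X=\mathbb R$. The error densities are
$$p_+(y)=\tfrac23\min(e^{-y},e^{2y}),\qquad p_-(y)=p_+(-y).$$
They satisfy $(2\pm\partial-\partial^2)p_\pm=2\delta_0$.

Suppose that two priors generate the same data, and let $(\nu_+,\nu_-)$ be their difference. Then $\psi=\frac12p_+*\nu_+=-\frac12p_-*\nu_-$ is Lipschitz. It vanishes outside $[0,1]$, because its two expressions have different exponential tails. Moreover,
$$\nu_+=2\psi+\psi'-\psi'',\qquad \nu_-=-2\psi+\psi'+\psi''.\tag{1}$$
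Conversely, every $\psi\in C_c^\infty(0,1)$ defines through (1) a perturbation that leaves $f$ unchanged. It changes the share of overstaters by $2\int\psi$ and the density of $\theta$ by $2\psi'$. So when both components of $\pi_0$ have positive continuous densities, $\Pi_0$ is infinite-dimensional and neither quantity is identified. △

## 3. Results

### 3.1 Rough Case

Let $\beta>0$, and let $k_0(y)=k_1(y)+P(y)\log|y|$ be a function on $\mathbb R^d$ that is not a polynomial. Here $k_1$ is positively homogeneous of degree $\beta$ and smooth away from $0$, and $P$ is a homogeneous polynomial of degree $\beta$, possibly zero. A *cusp of order $\beta$* is a function $k=\phi k_0$, where $\phi$ is smooth, equals one near $0$, and is supported in $\{|y|<1/4\}$. Put
$$\rho=\frac d{d+\beta},\qquad \alpha=\frac{2d}{3d+2\beta}.$$
We write $\mathcal N(\eta,B)$ for the number of balls of radius $\eta$ needed to cover $B$, and $\mathcal N_\infty$ when the norm is the uniform one.

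**Assumption 1.** There are a cusp $k$ of order $\beta$ and continuous maps $c:T\to[0,\infty)$ and $\theta:T\to\mathbb R^d$ (or $\mathbb T^d$) such that
$$p(x\mid t)=c(t)\,k(x-\theta(t))+q(x\mid t).$$
The density $f$ is bounded away from zero on $X_0=X\cap(\theta(T)+\operatorname{supp}k)$. The mixtures $q_\pi=\int q(\cdot\mid t)\,d\pi(t)$ satisfy
$$\log\mathcal N_\infty\big(\eta,\{q_\pi/f:\pi\in\mathcal P(T)\}\big)=o(\eta^{-\rho})\qquad\text{as }\eta\to0.$$

The last condition says that $q$ is smoother than $k$. It holds if $X$ is a bounded smooth domain or the torus, $\inf f>0$, and the functions $q(\cdot\mid t)$ are bounded in a Besov space $B^{s'}_{1,\infty}$ with $s'>d+\beta$. On such domains the assumption covers Laplace errors, gamma errors with shape above one, and errors proportional to $e^{-|y|^\beta}$ with $\beta$ not an even integer. In each case the scale may depend on the type.

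Let $\mu_\pi(A)=\int 1_A(\theta(t))\,c(t)\,d\pi(t)$ be the weighted distribution of the cusp's location, and let $m_\pi$ be the density of its absolutely continuous part. Define
$$\mathcal E(\pi)=\int_X m_\pi(x)^{\alpha}\,f(x)^{-\alpha/2}\,dx .$$
Then $(1-\alpha)^{-1}\log\mathcal E(\pi)$ is the Rényi entropy of order $\alpha$ of $m_\pi$ relative to the weight $f^{-d/(d+2\beta)}$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *$\mathcal E$ attains its maximum $\mathcal E^*$ on $\Pi_0$. The set $\Pi^*$ of maximizers is compact and convex, and all of them have the same $m_\pi$ almost everywhere on $X$.*
2. *There is a constant $\gamma\in(0,\infty)$, depending only on $k$, such that almost surely*
$$n^{-\alpha/2}\max_\pi L_n(\pi)\longrightarrow\gamma\,\mathcal E^*.$$
3. *Almost surely, every limit point of every sequence of stable fixed points lies in $\Pi^*$. The same holds for every sequence of priors whose log-likelihood is within $o(n^{\alpha/2})$ of the maximum.*

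**Corollary 1.** *If $\Pi^*$ is a single prior $\pi^*$, then $\bar\pi_n\to\pi^*$ almost surely, and the posterior expectations of continuous functions converge to those under $\pi^*$. This is the case whenever distinct priors in $\Pi_0$ have distinct $m_\pi$ on $X$.*

The formula has a simple heuristic explanation. Regrouping mass of density $m$ within cells of side $\ell$ changes the fitted density by about $m\ell^{d+\beta}$. Sampling noise at that scale is about $(f/n\ell^d)^{1/2}$. The two match when there are $(nm^2/f)^{\alpha/2}$ cells per unit volume, and each cell adds a bounded amount to the log-likelihood. Since $\alpha<1$, mass has decreasing returns in fitting noise, and so it is spread out.

**Example 2.** Return to Example 1, and suppose that $\pi_0$ gives weight to both signs. Take $k_0(y)=-|y|$ and $c=1$, so that $\rho=1/2$ and $\alpha=2/5$. On $[-1,2]$ the third derivative of $q(\cdot\mid t)$ is a uniformly bounded measure, which gives metric entropy $O(\eta^{-1/3})$. Outside this interval, $q_\pi/f$ ranges over a bounded finite-dimensional set. Hence Assumption 1 holds.

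By (1), the densities $m_\pi$ of distinct priors in $\Pi_0$ differ by $2\psi'\ne0$. The entire estimated prior therefore converges almost surely to
$$\pi^*=\arg\max_{\pi\in\Pi_0}\int_0^1m_\pi^{2/5}f^{-1/5}\,dx.$$
In particular, the estimated probability that a unit reporting $x$ is an overstater converges, although it is not identified.

If both components of $\pi_0$ have positive continuous densities, the first order condition in $\psi$ and Hölder's inequality show that $\pi^*=\pi_0$ exactly when $m_{\pi_0}\propto f^{-1/3}$ on $[0,1]$. This fails, for instance, when $\theta$ is uniform and the sign is an independent fair coin. △

**Example 3.** Let $X=T=\mathbb T$, put $z(t)=e^{2\pi it}$, and consider
$$p(x\mid t)=1+2\sum_{j\ge1}\lambda_j\operatorname{Re}z(x-t)^j.\tag{2}$$
With $\lambda_1=0$ and $\lambda_j=1/(2j^2)$ for $j\ge2$, the kernel is positive, and smooth apart from a cusp of order one. Every prior with density $1+\operatorname{Re}(az)$, $|a|\le1$, generates uniform data. By Jensen's inequality, the fixed points converge to the uniform prior whatever the true value of $a$. △

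**Remark 1.** Under Corollary 1, estimates from large independent samples agree with each other. Uniqueness and reproducibility of an EB estimate are therefore no evidence of identification.

**Remark 2.** The selection comes from noise that the model can never fit completely. Suppose instead that there are finitely many outcomes, and that $f$ is an interior point of $\{f_\pi\}$ in the simplex. Then the sample frequencies are eventually fitted exactly, and the stable fixed points accumulate on all of $\Pi_0$. Theorem 1 thus has no counterpart at such points of the Kline–Walters model.

### 3.2 Smooth Case

As $\beta\to\infty$ we have $\alpha\to0$ and $(m^\alpha-1)/\alpha\to\log m$. This suggests that smooth kernels select by the entropy $\int\log m$ of Burg (1975). On the circle this is true for most sample sizes.

**Assumption 2.** The kernel is positive and has the form (2), with $\lambda_j\ge0$. The set $Z=\{j:\lambda_j=0\}$ is finite, $\lambda_{j+1}/\lambda_j\to0$, and $\log\lambda_{j+1}/\log\lambda_j\to1$. The prior $\pi_0$ has a positive continuous density $g_0$.

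The decay conditions hold for wrapped normal and von Mises errors. The identified set consists of the densities that differ from $g_0$ by a trigonometric polynomial with frequencies in $\pm Z$. By compactness and strict concavity, exactly one of them maximizes $\int\log g$. Call it $g^B$.

**Theorem 2.** *Suppose that Assumption 2 holds.*

1. *Consider any sequence of sample sizes with indices $J=J_n\to\infty$ such that $\sqrt n\,\lambda_{J-1}\to\infty$ and $\sqrt n\,\lambda_J\to0$. Along it, $\bar\pi_n\to g^B(t)\,dt$ in probability. There is such a sequence of logarithmic density one.*
2. *If $Z=\{1\}$ and $g_0=1$, then $\bar\pi_n$ does not converge along the full sequence, even in distribution.*

Thus replacing $1/(2j^2)$ by $e^{-j^2}$ in Example 3 destroys convergence. Some hypothesis like the cusp is needed in Theorem 1.

## References

Artstein, S., V. Milman and S. J. Szarek (2004). Duality of metric entropy. *Annals of Mathematics* 159.

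Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Burg, J. P. (1975). *Maximum Entropy Spectral Analysis*. PhD thesis, Stanford University.

Byrne, C. L. (1993). Iterative image reconstruction algorithms based on cross-entropy minimization. *IEEE Transactions on Image Processing* 2.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability* 34.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics* 42.

Dardanoni, V. and S. Demichelis (2024). Rational expectations in empirical Bayes. arXiv:2411.06129.

Edmunds, D. E. and H. Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.

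Greenshtein, E. and Y. Ritov (2021). Generalized maximum likelihood estimation of the mean of parameters of mixtures, with applications to sampling. arXiv:2107.09296.

Grenander, U. and G. Szegő (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Groeneboom, P., G. Hooghiemstra and H. P. Lopuhaä (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Annals of Statistics* 27.

Gu, J., N. Ignatiadis and A. M. Shaikh (2025). Reasonable uncertainty: Confidence intervals in empirical Bayes discrimination detection. arXiv:2508.13110.

Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association* 117.

Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* 27.

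Kline, P. and C. Walters (2021). Reasonable doubt: Experimental detection of job-level employment discrimination. *Econometrica* 89.

Le, D., N. Bariletto, A. Rinaldo and N. Ho (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications*. Institute of Mathematical Statistics.

Liu, X. and Y. Shao (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics* 31.

Redner, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Annals of Statistics* 9.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium*, Vol. 1.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, H. (2026). Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.

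Xiong, Y., N. P. Ju and V. Rao (2026). Statistical properties of nonparametric MLE under Laplace noise. arXiv:2608.25997.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* 28.

## 4. Appendix: Preliminaries

We use the following notation.

- $s=d+\beta$, so that $\rho=d/s<1$ and $\alpha=2\rho/(2+\rho)<2/3$.
- For real $n\ge1$, $\delta=n^{-1/(2+\rho)}$ and $N=n\delta^2=\delta^{-\rho}=n^{\alpha/2}$.
- For a subset $B$ of a Hilbert space,
$$|B|_\delta=\sup_{0<\eta\le\delta}\eta^\rho\log\mathcal N(\eta,B),\qquad |B|_0=\lim_{\delta\to0}|B|_\delta.$$
Note that $|B+B'|_\delta\le2(|B|_\delta+|B'|_\delta)$ and $|\lambda B|_0=\lambda^\rho|B|_0$.
- $W$ is the isonormal Gaussian process. All sets below have finite entropy integral, so we may take $W$ linear and continuous on them. Put
$$G_n(v)=\sqrt n\,W(v)-\tfrac n2\|v\|^2,\qquad \Gamma_n(B)=\mathbb E\sup_{v\in B}G_n(v).$$
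Then $\Gamma_n(\lambda B)=\Gamma_{n\lambda^2}(B)$, and $\Gamma_n$ is additive over orthogonal products.

We also need five known facts. For (A), (B) and Talagrand's inequality, see Boucheron, Lugosi and Massart (2013).

**(A)** *Dudley's bound.* If $|B|_\delta\le A$ and $r\le2$, then
$$\mathbb E\sup\{\sqrt n\,W(v-v'):v,v'\in B,\ \|v-v'\|\le r\delta\}\le C_A\sqrt r\,N.$$

**(B)** *Gaussian concentration.* A $\sigma$-Lipschitz function of $W$ has variance at most $\sigma^2$ and is $\sigma$-sub-Gaussian about its mean. The maximum of $J$ such functions, each centered, has mean at most $\sigma\sqrt{2\log J}$.

**(C)** *Duality of entropy* (Artstein, Milman and Szarek, 2004). There is a universal $C$ with the following property. If $E$ is a totally bounded symmetric convex subset of a Hilbert space and $\eta>0$, the unit ball can be covered by $\mathcal N(\eta,E)^C$ balls of radius $C\eta$ in the seminorm $y\mapsto\sup_{e\in E}|\langle y,e\rangle|$.

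**(D)** *Entropy of smooth functions.* On a bounded smooth domain or the torus, a bounded set in $B^s_{1,\infty}$ with $s>d$ has $\log\mathcal N_\infty(\eta)\le C\eta^{-d/s}$ (Edmunds and Triebel, 1996, Section 3.3). The unit ball of $C^M$ on a cube has $\log\mathcal N_\infty(\eta)\le C\eta^{-d/M}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(E)** *Empirical processes.* Fix $r>0$. Let the classes $\mathcal F_n$ satisfy $\log\mathcal N_\infty(\eta,\mathcal F_n)\le A\eta^{-\rho}$ for all $\eta$. Suppose that their members have $L^2(f)$ norm at most $r\delta$, and that $\sup_{u\in\mathcal F_n}\|u\|_\infty\to0$. Then almost surely
$$\limsup_n\frac1N\sup_{u\in\mathcal F_n}\Big|\sum_{i\le n}\big(u(x_i)-\mathbb Eu(x_i)\big)\Big|\le C_A\,r^{1-\rho/2}.$$
Lemma 3.4.2 of van der Vaart and Wellner gives this bound in expectation. Talagrand's inequality gives tails of order $e^{-c_0N}$, and Borel–Cantelli applies.

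### 4.1 Gaussian comparison

In this subsection, constants depend only on $A$ and $\rho$.

**Lemma 1.** *Let $B$ be convex, with $0\in B$ and $|B|_\delta\le A$. Then $\mathbb E(\sup_BG_n)^2\le CN^2$. Moreover, there is an $R$ such that restricting $B$ to $\|v\|\le R\delta$ lowers $\Gamma_n(B)$ by at most $C$.*

*Proof.* Let $S=\sup\{\sqrt nW(v):v\in B,\ \|v\|\le\delta\}$. It is nonnegative and $\sqrt N$-Lipschitz, and $\mathbb ES\le C_0N$ by (A). If $v\in B$ has norm $r\delta$, convexity gives
$$G_n(v)\le S\max(1,r)-Nr^2/2\le S+S^2/(2N).$$
With (B), this proves the first claim.

Take $R=2C_0+2$. On the event $S\le RN/2$ we have $G_n(v)<0$ for $r>R$. The complement of this event has probability at most $e^{-N/2}$, and Cauchy–Schwarz gives the second claim. ∎

The next lemma allows us to discard any part of the model that has small entropy, even if that part is large in norm.

**Lemma 2.** *Let $a,b$ be affine maps from a convex set $D$ to a Hilbert space, and let $e=b-a$. Suppose that $|b(D)|_\delta\le A$, that $|e(D)|_\delta\le\epsilon^2$ with $0<\epsilon\le1/4$, and that $b(u_0)=0$ for some $u_0\in D$.*

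*(a) We have*
$$\Gamma_n(b(D))\le\sup_y\Gamma_n(a(D)+y)+C(\epsilon^{1/3}N+\sqrt N).$$

*(b) Suppose also that $a(u_0)=0$. Let $\xi$ be a random element of $D$, possibly dependent on $W$, with $\mathbb E\,e(\xi)=0$. Then*
$$\Gamma_n(b(D))\ge\mathbb E\,G_n(a(\xi))-C(\epsilon^{1/3}N+\sqrt N).$$

*Proof.* Note first that $\log\mathcal N(\epsilon\delta,e(D))\le\epsilon N$.

(a) By Lemma 1 we may restrict to $\|b(u)\|\le R\delta$. Divide these $u$ into at most $\exp(\epsilon N)$ sets $D_j$ on which $\|e(u)-y_j\|\le2\epsilon\delta$, with $y_j\in e(D)$. On $D_j$,
$$G_n(b(u))\le G_n(a(u)+y_j)+\sqrt n\,W(e(u)-y_j)+C\epsilon N.$$
By (A), the supremum of the middle term over all $j$ and $u$ has mean at most $C\sqrt\epsilon N$. The supremum of the first term over $D_j$ is $C\sqrt N$-Lipschitz and has mean at most $\Gamma_n(a(D)+y_j)$. By (B), maximizing over $j$ adds at most $C\sqrt\epsilon N$.

(b) Let $V=\mathbb EG_n(a(\xi))$. We may assume $V>0$, and $V\le CN$ by Lemma 1. Introduce a multiplier $y$ and put
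$$\Psi(y)=\sup_{u\in D}\{G_n(a(u))+\langle y,e(u)\rangle\}\ge0.$$
Taking $u=\xi$ shows that $\mathbb E\Psi(y)\ge V$ for every fixed $y$. We shall make this bound uniform in $y$.

On the segment from $u_0$ to $u$, the expression in braces is $\lambda x-\lambda^2\sigma^2/2$, with $0\le\lambda\le1$. Here $\sigma=\sqrt n\|a(u)\|$, and $x$ is $\sigma$-Lipschitz in $W$. If $\sigma>0$, the square root of twice the maximum over $\lambda$ equals $x_+/\sigma$ for $x\le\sigma^2$, and $\sqrt{2x-\sigma^2}$ otherwise. This is $1/\sigma$-Lipschitz in $x$. If $\sigma=0$, the maximum does not depend on $W$. Hence $\sqrt{2\Psi(y)}$ is $1$-Lipschitz in $W$, and by (B) its mean is at least $\sqrt{2V}-1$.

Let $Y$ be the ball of radius $\sqrt{2nV/\epsilon}\le CN/(\delta\sqrt\epsilon)$. Apply (C) to $E=e(D)-e(D)$, which contains $e(D)$, with $\eta=2\epsilon\delta$. We obtain a deterministic set $Y'$, with $\log|Y'|\le C\epsilon N$, such that
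$$\inf_Y\Psi\ge\min_{Y'}\Psi-C\sqrt\epsilon N.$$
By (B), the minimum of $\sqrt{2V}$ and of the variables $\sqrt{2\Psi(y')}$, $y'\in Y'$, has mean at least $\sqrt{2V}-1-C\sqrt{\epsilon N}$. Jensen's inequality then gives
$$\mathbb E\min(V,\inf_Y\Psi)\ge V-C(\sqrt\epsilon N+\sqrt N).\tag{3}$$

Next define
$$M=\sup_{u\in D}\Big\{G_n(a(u))-\frac n{2\epsilon}\|e(u)\|^2\Big\}.$$
The second term is the minimum over $y$ of $\langle y,e(u)\rangle+\frac\epsilon{2n}\|y\|^2$. Since $e(D)$ is bounded, $y$ may be confined to a weakly compact ball. The resulting function is concave in $u$, and convex and weakly lower semicontinuous in $y$. The minimax theorem (Fan, 1953) therefore gives
$$M=\inf_y\Big\{\Psi(y)+\frac\epsilon{2n}\|y\|^2\Big\}\ge\min(V,\inf_Y\Psi).\tag{4}$$

Finally, $\langle a,e\rangle\le2\epsilon\|a\|^2+\|e\|^2/(8\epsilon)$ and $\epsilon\le1/4$ imply
$$G_n(b)\ge\Big[G_n(a)-\frac n{2\epsilon}\|e\|^2\Big]-2\epsilon n\|a\|^2-\Big[-\sqrt nW(e)-\frac n{4\epsilon}\|e\|^2\Big].$$
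Choose $u$ nearly attaining $M$, and replace it by the best point on the segment from $u_0$ to $u$. Then $\frac n2\|a(u)\|^2\le M$, so the first two terms come arbitrarily close to a value of at least $(1-4\epsilon)M$. By Lemma 1, the supremum of the last bracket has mean
$$2\epsilon\,\Gamma_{n/4\epsilon^2}(e(D))\le C\epsilon^{1-\alpha}N\le C\epsilon^{1/3}N.$$
Together with (3) and (4), this proves (b). ∎

### 4.2 The problem on cubes

Let $\kappa(y)=\sum_{j\in\mathbb Z^d}k(y+j)-\int k$, and let
$$\mathcal K=\{\kappa*\mu:\mu\in\mathcal P(\mathbb T^d)\}\subset L^2(\mathbb T^d).$$
Given a grid of half-open cubes $Q$ of side $\ell$, with $1/\ell$ an integer, define
$$K_\ell\mu(x)=\ell^\beta\int_Q\kappa\Big(\frac{x-\theta}\ell\Big)\,d\mu(\theta),\qquad x\in Q.$$
This operator treats each cube as a separate torus. It annihilates *step functions*, meaning functions that are constant on each cube.

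**Lemma 3.** *Let $\mathcal M$ be the set of signed measures of total variation at most one on a fixed bounded set.*

*(a) We have $\log\mathcal N_\infty(\eta,k*\mathcal M)\le C\eta^{-\rho}$. Hence $|w\,(k*\mathcal M)|_\delta\le C\|w\|_2^\rho$ in $L^2$, for every $w\in L^2$.*

*(b) There is a $\rho'<\rho$ such that, for each grid,*
$$\big|\{k*\mu-K_\ell\mu:\mu\in\mathcal M\}\big|_\delta\le C_\ell\,\delta^{\rho-\rho'}.$$

*Proof.* Fix an integer $M\ge4s$. For each $\lambda>0$, the function $k_0(\lambda\,\cdot)-\lambda^\beta k_0$ is a polynomial of degree at most $\beta$.

(a) For small $y$, the $M$th difference of $k$ with step $y$ is $O(|y|^\beta)$ on $|x|\le2M|y|$, and $O(|y|^M|x|^{\beta-M})$ elsewhere. Its $L^1$ norm is therefore $O(|y|^s)$. So $k*\mathcal M$ is bounded in $B^s_{1,\infty}$, and (D) applies. The same bound holds for $K_\ell\mathcal M$, with a constant depending on $\ell$.

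(b) Consider first the points within distance $\tau$ of the faces of the grid. In the relevant bounded region they have volume $O(\tau)$. By (a), the $L^2$ entropy of our class there is $O((\sqrt\tau/\eta)^\rho)$.

Now let $x\in Q$ be farther from the faces. The function $k(y)-\ell^\beta k(y/\ell)$ is smooth, so for $\theta\in Q$ the singularities of the two kernels at $x=\theta$ cancel. Every other singularity lies outside $Q$. Hence the class is bounded by $O(\tau^{-M})$ in $C^M$ on the inner part of each cube, and by (D) its entropy there is $O(\tau^{-d}\eta^{-d/M})$.

The choice $\tau=\eta^{\rho/(4d)}$ gives the claim, with $\rho'=\rho-\rho^2/(8d)$. ∎

For nonnegative step functions $w,m$ with bounded support, put
$$\mathcal B(w,m)=\Big\{wK_\ell\mu:\ \mu\ge0,\ \mu(Q)\le\int_Qm\ \text{ for all }Q\Big\}.$$

**Lemma 4.** *Write $\mathcal B=\mathcal B(w,m)$.*

*(a) $\Gamma_n(\mathcal B+y)\le\Gamma_n(\mathcal B)$ for every $y\in L^2$.*

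*(b) There is a bounded random function $\varphi\ge0$, defined jointly with $W$, which has average one on each cube, satisfies $\mathbb E\varphi(\theta)=1$ for every $\theta$, and has*
$$\mathbb E\,G_n(wK_\ell(m\varphi))\ge\Gamma_n(\mathcal B)-1.$$

*(c) There is a $\gamma\in(0,\infty)$, depending only on $k$, such that $\Gamma_n(\mathcal B)/N\to\gamma\int(wm)^\alpha$.*

*Proof.* Adding a step function to $\mu$ does not change $K_\ell\mu$. Also, $\beta+3d/2=d/\alpha$. Hence $\mathcal B$ is an orthogonal product of isometric copies of the sets $\lambda_Q\mathcal K$, where $\lambda_Q=w_Qm_Q\ell^{d/\alpha}$, and
$$\Gamma_n(\mathcal B)=\sum_Q\Gamma_n(\lambda_Q\mathcal K).\tag{5}$$

(a) It suffices to treat one cube. The function $y\mapsto\Gamma_n(\lambda\mathcal K+y)$ is continuous and concave, and is invariant under translations of the torus. It therefore does not decrease when $y$ is replaced by the average of its translates. That average is a constant function, orthogonal to $\mathcal K$, and removing it can only increase $\Gamma_n$.

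(b) On one torus, choose $\varphi$ as a function of $W$, from a large finite set of smooth probability densities, so that $\mathbb EG_n(\lambda_Q\kappa*\varphi)$ is as close to $\Gamma_n(\lambda_Q\mathcal K)$ as desired. Translate both $W$ and $\varphi$ by the same independent uniform vector. This preserves the law of $W$ and the value of $G_n$, and makes $\mathbb E\varphi\equiv1$. Use independent copies on the finitely many cubes with $\lambda_Q>0$, and put $\varphi=1$ elsewhere.

(c) By (5), it suffices to show that $\gamma_n=\Gamma_n(\mathcal K)/N$ has a positive finite limit. It is bounded by Lemma 1.

Let $j\in\{2,3\}$. Apply Lemma 2(b) to the bounded probability densities on the unit cube, with $b=K_1$, $a=K_{1/j}$, $u_0=1$, and $\xi$ the function given by part (b). By Lemma 3(b), $\epsilon$ may be taken to be a negative power of $n$. With (5) we obtain, for some $c_0>0$ and all large $n$,
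$$\gamma_{nj^{2d/\alpha}}\ge\gamma_n-Cn^{-c_0}.$$
The errors are summable under iteration. So the same inequality holds, with a larger $C$, for all $j=2^{i}3^{i'}$ with $i,i'\ge0$. The ratio of consecutive integers of this form tends to one. Moreover, $\Gamma_n(\mathcal K)=\Gamma_1(\sqrt n\,\mathcal K)$ is nondecreasing in $n$. Hence $\liminf_{n'}\gamma_{n'}\ge\gamma_n-Cn^{-c_0}$, and the limit $\gamma$ exists.

To see that $\gamma>0$, fix an integer $M>s$. Since $k_0$ is not a polynomial, some function in $C_c^\infty((0,1)^d)$ has a derivative $\psi$ of order $M$ such that $|\psi|\le1$ and $k_0*\psi\not\equiv0$ on the unit cube. Divide the torus into cubes $Q$ of small side $\ell$. Let $\psi_Q$ be $\psi$ rescaled to $Q$, and let $v_Q=\kappa*\psi_Q$.

Near $Q$, the function $v_Q$ is a rescaled copy of $\ell^s\,k_0*\psi$. At distance $r\ell$ from $Q$, it is $O(\ell^s(1+r)^{\beta-M})$. Thus $\|1_Qv_Q\|$ and $\|v_Q\|$ are both of exact order $\ell^{d/\alpha}$.

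The signs $\varepsilon_Q$ of $W(1_Qv_Q)$ are independent and symmetric. Using the probability density $1+\sum_Q\varepsilon_Q\psi_Q$, we get
$$\Gamma_n(\mathcal K)\ge\ell^{-d}\big(c_1\sqrt n\,\ell^{d/\alpha}-Cn\,\ell^{2d/\alpha}\big)$$
for some $c_1>0$. Choosing $\sqrt n\,\ell^{d/\alpha}$ near a small constant gives $\gamma>0$. ∎

## 5. Proofs

### Proof of Theorem 1

Put $r_\pi=f_\pi/f-1$ and $b(\pi)=r_\pi\sqrt f$, extended by zero outside $X$. By Assumption 1 and Lemma 3(a), the class $\mathcal R=\{r_\pi\}$ satisfies $\log\mathcal N_\infty(\eta,\mathcal R)\le A\eta^{-\rho}$ for all $\eta$. The map $b:\mathcal P(T)\to L^2$ is affine and continuous, and it vanishes exactly on $\Pi_0$.

We first reduce the likelihood to the Gaussian problem.

**Lemma 5.** *There is an $R$ such that, almost surely for all large $n$, $L_n(\pi)\le-N$ whenever $\|b(\pi)\|\ge R\delta$. For each convex $U\subset\mathcal P(T)$ that meets $\Pi_0$, almost surely*
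$$\sup_UL_n=\Gamma_n(b(U))+o(N).$$

*Proof.* Norms of elements of $\mathcal R$ are taken in $L^2(f)$. Fix $R$, and let $\mathcal R_n=\{r\in\mathcal R:\|r\|\le R\delta\}$. The uniform closure of $\mathcal R$ is compact, and $\|\cdot\|$ vanishes on it only at zero. So the functions in $\mathcal R_n$ are uniformly bounded by some positive $\tau_n\to0$.

Fact (E), applied to $\{r^2/\tau_n:r\in\mathcal R_n\}$, gives $\sum_ir(x_i)^2=n\|r\|^2+o(N)$. Hence, uniformly over $r_\pi\in\mathcal R_n$,
$$L_n(\pi)=\sum_ir_\pi(x_i)-\tfrac n2\|r_\pi\|^2+o(N).\tag{6}$$
On the sphere $\|r_\pi\|=R\delta$, (E) bounds this by $(CR^{1-\rho/2}-R^2/2+o(1))N$, which is below $-N$ if $R$ is large. Concavity along segments from $\pi_0$ extends the bound outside the sphere. This proves the first claim. We also take $R$ large enough for Lemma 1.

Fix $\epsilon\in(0,1)$ and $\lambda>0$. Let $\mathcal F$ be an $\epsilon\delta$-net in $\{r_\pi:\pi\in U\}\cap\mathcal R_n$, with $\log|\mathcal F|\le C\epsilon^{-\rho}N$. Define
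$$H=\frac1\lambda\log\sum_{r\in\mathcal F}\exp\lambda\Big(\sum_i\xi_{ir}-\tfrac n2\|r\|^2\Big),\qquad \xi_{ir}=r(x_i).$$
Define $H'$ in the same way with $\xi_{ir}=W_i(r\sqrt f)$, where the $W_i$ are independent copies of $W$. By (6), (E), (A) and Lemma 1, both $|\sup_UL_n-H|$ and $|\Gamma_n(b(U))-\mathbb EH'|$ are at most
$$C(\sqrt\epsilon+\epsilon^{-\rho}/\lambda)N+o(N).$$
It remains to prove that $H-\mathbb EH'=o(N)$ almost surely, for we can then let $\lambda\to\infty$ and $\epsilon\to0$.

Replace the vectors $\xi_i$ by their Gaussian versions one at a time. If $H_i$ is the value of the expression with $\xi_i$ set to zero, its actual value is
$$H_i+\frac1\lambda\log\sum_rw_re^{\lambda\xi_{ir}},$$
where the probability weights $w_r$ are independent of $\xi_i$. Put $\bar\xi=\sum_rw_r\xi_{ir}$ and $y_r=\xi_{ir}-\bar\xi$. By Taylor's formula, the second term is
$$\bar\xi+\frac\lambda2\sum_rw_ry_r^2+O\Big(\lambda^2\sum_rw_r|y_r|^3e^{\lambda|y_r|}\Big).$$
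The two versions of $\xi_i$ have the same means and covariances. The remainder has mean $O(\tau_n\delta^2)$ for the empirical version and $O(\delta^3)$ for the Gaussian one. Summing over $i$ gives $\mathbb EH-\mathbb EH'=o(N)$.

For the empirical version we also have $|H-H_i|\le C\sum_rw_r|r(x_i)|$. The Doob martingale of $H$ thus has increments $O(\tau_n)$ and conditional variances $O(\delta^2)$. Freedman's (1975) inequality gives $\Pr(|H-\mathbb EH|>\eta N)\le2e^{-c_\eta N}$ for each $\eta>0$. Borel–Cantelli finishes the proof. ∎

We next evaluate the Gaussian problem near a given prior.

**Lemma 6.** *Let $\pi_1\in\Pi_0$.*

*(a) For each $\eta>0$, $\pi_1$ has a convex open neighborhood $U$ such that $\mathcal E\le\mathcal E(\pi_1)+\eta$ on $U$ and*
$$\limsup_n\Gamma_n(b(U))/N\le\gamma\,\mathcal E(\pi_1)+\eta.$$

*(b) We have $\liminf_n\Gamma_n(b(\mathcal P(T)))/N\ge\gamma\,\mathcal E(\pi_1)$.*

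*Proof.* Write $\mu_1=\mu_{\pi_1}$, $m=m_{\pi_1}$ and $\omega=1_{X_0}f^{-1/2}$. The function $\omega$ is bounded and has bounded support, and $\mathcal E(\pi)=\int(\omega m_\pi)^\alpha$. For every finite signed measure $\nu$ on $T$,
$$f_\nu/\sqrt f=\omega\,(k*\mu_\nu)+q_\nu/\sqrt f.\tag{7}$$
By Assumption 1, the last term ranges over a set with $|\cdot|_0=0$ when the total variation of $\nu$ is bounded.

Use nested dyadic grids whose faces have $\mu_1$-measure zero. Let $\bar\omega$ and $\bar m$ be the averages of $\omega$ and $m$ over cubes. As $\ell\to0$, we have $\bar\omega\to\omega$ in $L^2$ and $\bar m\to m$ in $L^1$, and both converge almost everywhere. Below, constants $C$ do not depend on $\ell$.

(a) On the finitely many cubes where $\bar\omega\ne0$, let $m^+=\mu_1(Q)/\ell^d+\ell$, and put $m^+=0$ elsewhere. Then $\bar\omega m^+\to\omega m$ almost everywhere. These functions are bounded in $L^1$ and supported in a fixed bounded set. Since $\alpha<1$, uniform integrability gives $\int(\bar\omega m^+)^\alpha\to\mathcal E(\pi_1)$.

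Let $U$ be the set of priors with $\mu_\pi(\overline Q)<\int_Qm^+$ on all these cubes. It is convex and open, and it contains $\pi_1$. By the inequalities of Jensen and Hölder,
$$\mathcal E(\pi)\le\int(\bar\omega m^+)^\alpha+C\|\omega-\bar\omega\|_2^\alpha\qquad\text{on }U.$$

Put $a(\pi)=\bar\omega K_\ell\mu_\pi$, so that $a(U)\subset\mathcal B(\bar\omega,m^+)$. By (7),
$$b(\pi)-a(\pi)=(\omega-\bar\omega)(k*\mu_\pi)+\bar\omega\,(k*\mu_\pi-K_\ell\mu_\pi)+q_\pi/\sqrt f-\sqrt f.$$
Lemma 3 gives $|(b-a)(U)|_0\le C\|\omega-\bar\omega\|_2^\rho$. By Lemma 2(a) and Lemma 4(a) and (c), for small $\ell$,
$$\limsup_n\Gamma_n(b(U))/N\le\gamma\int(\bar\omega m^+)^\alpha+C\|\omega-\bar\omega\|_2^{\rho/6}.$$
Both claims follow when $\ell$ is small enough.

(b) Fix a small $\eta>0$. Take $\ell$ so small that $\|\omega-\bar\omega\|_2\le\eta$, $\|m-\bar m\|_1\le\eta^2$ and $\int(\bar\omega\bar m)^\alpha\ge\mathcal E(\pi_1)-\eta$. Choose a Borel function $0\le\chi\le1$, vanishing on a null set that carries the singular part of $\mu_1$, such that $\chi\mu_1=\min(m,\bar m)\,dx$.

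Let $D$ be the convex set of bounded Borel functions $\varphi\ge0$ with
$$\int\bar m\varphi\le2\int m,\qquad\int(\bar m-m)_+\varphi\le2\eta,\qquad\int\varphi(\theta(t))\,d\pi_1(t)\le2/\eta.$$
For $\varphi\in D$, define a positive measure of mass at most $3/\eta$ by
$$d\pi_\varphi(t)=\big[1+\chi(\theta(t))\,(\varphi(\theta(t))-1)\big]\,d\pi_1(t).$$
Put $\tilde b(\varphi)=(f_{\pi_\varphi}-f)/\sqrt f$ and $a(\varphi)=\bar\omega K_\ell(\bar m\varphi)$. Both maps vanish at $\varphi=1\in D$.

Let $\nu=\bar m(\varphi-1)$ and $\nu'=(\bar m-m)_+(\varphi-1)$. Then $\|\nu\|_1\le3\|m\|_1$, $\|\nu'\|_1\le3\eta$, and $\mu_{\pi_\varphi}-\mu_1=(\nu-\nu')\,dx$. By (7), the difference $e=\tilde b-a$ is
$$e(\varphi)=(\omega-\bar\omega)(k*\nu)-\omega\,(k*\nu')+\bar\omega\,(k*\nu-K_\ell\nu)+q_{\pi_\varphi-\pi_1}/\sqrt f.$$
Lemma 3 gives $|e(D)|_0\le C\eta^\rho$, $|\tilde b(D)|_0\le C$ and $|\mathcal B(\bar\omega,\bar m)|_0\le C$. Here $C$ does not depend on $\eta$.

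Let $\varphi$ now be the random function of Lemma 4(b) for $\mathcal B(\bar\omega,\bar m)$. By Markov's inequality, the event
$$\mathcal A=\Big\{\int(\bar m-m)_+\varphi\le\eta,\quad\int\varphi(\theta(t))\,d\pi_1(t)\le1/\eta\Big\}$$
has probability at least $1-2\eta$. The function $\xi=\varphi1_{\mathcal A}+\mathbb E[\varphi1_{\mathcal A^c}]$ lies in $D$ and has mean one, so $\mathbb Ee(\xi)=0$.

Moreover, $a(\xi)$ is $a(\varphi)1_{\mathcal A}$ minus its mean, and centering does not decrease $\mathbb EG_n$. By Lemma 1 and Cauchy–Schwarz, for large $n$,
$$\mathbb EG_n(a(\xi))\ge\mathbb E\big[G_n(a(\varphi))1_{\mathcal A}\big]\ge\Gamma_n(\mathcal B(\bar\omega,\bar m))-1-C\sqrt\eta\,N.$$
Lemmas 2(b) and 4(c) now give
$$\liminf_n\Gamma_n(\tilde b(D))/N\ge\gamma\,\mathcal E(\pi_1)-C\eta^{\rho/6}.$$

It remains to normalize $\pi_\varphi$. By Lemma 1 we may restrict to $\|\tilde b(\varphi)\|\le R\delta$. The mass $M$ of $\pi_\varphi$ then satisfies $|M-1|=|\langle\tilde b(\varphi),\sqrt f\rangle|\le R\delta$, and
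$$\tilde b(\varphi)=M\,b(\pi_\varphi/M)+(M-1)\sqrt f$$
is an orthogonal decomposition. If $M\le1$, the first term lies in $b(\mathcal P(T))$. If $M>1$, we use $G_n(Mv)\le MG_n(v)$. The second term contributes at most $W(\sqrt f)^2/2$. Hence
$$\Gamma_n(\tilde b(D))\le(1+R\delta)\,\Gamma_n(b(\mathcal P(T)))+C.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

We can now prove the theorem. By Lemma 6(a), $\mathcal E$ is upper semicontinuous on $\Pi_0$. The map $\pi\mapsto m_\pi$ is affine, and $y\mapsto y^\alpha$ is strictly concave. This proves part 1.

Fix $\eta>0$, and cover $\Pi_0$ by finitely many of the neighborhoods in Lemma 6(a). Outside their union, $\|b\|$ is bounded away from zero. Lemma 5 then gives $\limsup\max L_n/N\le\gamma\mathcal E^*+\eta$ almost surely. Lemmas 5 and 6(b) give $\liminf\max L_n/N\ge\gamma\mathcal E^*$. This proves part 2.

Finally, let $O$ be an open set containing $\Pi^*$. Each prior in the compact set $\Pi_0\setminus O$ has $\mathcal E<\mathcal E^*$. So this set is covered by finitely many convex open sets $U$, each meeting $\Pi_0$, with $\limsup\Gamma_n(b(U))/N<\gamma\mathcal E^*$. Outside these sets and $O$, $\|b\|$ is bounded away from zero. By Lemma 5 and part 2, there is a $c_0>0$ such that, almost surely for large $n$,
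$$\sup_{\pi\notin O}L_n(\pi)\le\max_\pi L_n(\pi)-c_0N.$$
Applying this to a sequence of neighborhoods shrinking to $\Pi^*$ proves part 3. Corollary 1 follows from parts 1 and 3. ∎

### Proof of Theorem 2

Write $\sigma_j=\sqrt n\lambda_j$ and $u_j(\pi)=\int z^{-j}\,d(\pi-\pi_0)$, so that
$$v_\pi:=\sqrt n\,(f_\pi-f)=2\operatorname{Re}\sum_{j\ge1}\sigma_ju_j(\pi)z^j.$$
In this proof, $\|v\|^2=\int|v|^2/f$ and $S_n(v)=n^{-1/2}\sum_iv(x_i)/f(x_i)$. If $\int v=0$, then $S_n(v)$ has mean zero and variance $\|v\|^2$.

In both parts we shall have $J\to\infty$, $\sigma_{J-1}\ge1$ and $\sigma_J\to0$. Assumption 2 then gives $J=o(\log n)$ and $\sigma_J\ge n^{-o(1)}$.

*Expansion of the likelihood.* For large $n$, frequencies above $\log n$ contribute at most $n^{-10}$ to $\|v_\pi\|_\infty$. On the span of the other nonzero frequencies, $\|v\|_\infty\le C\sqrt{\log n}\,\|v\|$. Second moments show that on this span $S_n$ has norm $O_P(\sqrt{\log n})$, and that the empirical Gram matrix is within $O_P(n^{-1/2}\log n)$ of its mean. Taylor's formula therefore gives
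$$L_n(\pi)=S_n(v_\pi)-\tfrac12\|v_\pi\|^2+O_P(n^{-1/3})$$
uniformly over $\|v_\pi\|\le\log n$. With probability tending to one, this is negative where $\|v_\pi\|=\log n$. By concavity, $\|v_{\bar\pi_n}\|\le\log n$ on the same event. In particular, $\bar\pi_n$ approaches $\Pi_0$ in probability.

Let $V$ be the space of real trigonometric polynomials with frequencies in $\pm(\{1,\dots,J-1\}\setminus Z)$, and let $\operatorname{pr}$ be the orthogonal projection onto it. Let $\hat v=2\operatorname{Re}\sum\sigma_j\hat u_jz^j\in V$ represent $S_n$ on $V$. Put $\zeta_j=S_n(z^j-\operatorname{pr}z^j)$, extending $S_n$ and $\operatorname{pr}$ by complex linearity.

The variables $\sigma_j\hat u_j$ and $\zeta_j$ have uniformly bounded second moments. The function $z^J-\operatorname{pr}z^J$ has norm bounded below and uniform norm $O(\sqrt J)$. The Berry–Esseen theorem, applied to its real or imaginary part, therefore gives $1/|\zeta_J|=O_P(1)$.

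Since $|u_j|\le2$ and $\sum_{j>J}\sigma_j=o(\sigma_J)$, the expansion becomes
$$L_n(\pi)=\tfrac12\|\hat v\|^2-\tfrac12\|\operatorname{pr}v_\pi-\hat v\|^2+2\sigma_J\operatorname{Re}\big(u_J(\pi)\zeta_J\big)+o_P(\sigma_J).$$
Here $\operatorname{pr}v_\pi$ differs by $O(\sigma_J)$ from the part of $v_\pi$ with frequencies below $J$.

Suppose that some prior has $u_j=\hat u_j$ for all $j<J$ outside $Z$, and that for this prior $u_J\zeta_J$ is real and at least $c_0|\zeta_J|$. It has $\|v_\pi\|=O_P(\sqrt J)$, so the expansion applies to it. Comparing it with $\bar\pi_n$, we obtain
$$|u_J(\bar\pi_n)|\ge c_0-o_P(1),\qquad\max_{j<J,\ j\notin Z}\sigma_j\,|u_j(\bar\pi_n)-\hat u_j|=o_P(1).\tag{8}$$

*Construction of such priors.* Let $P=P_0+P_1z+\cdots$ be a polynomial with no zeros on the unit circle, and let $g\in\Pi_0$ satisfy $g>|P|^2$. Let $F_M(w)=\sum_{|i|<M}(1-|i|/M)w^i$ be the Fejér kernel, which is nonnegative for $|w|=1$. For an integer $I$, the function
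$$g-|P|^2+|P|^2F_M(z^IP/\bar P)=g+2\operatorname{Re}\sum_{i=1}^{M-1}\Big(1-\frac iM\Big)z^{iI}P^{1+i}\bar P^{\,1-i}$$
is at least $\min(g-|P|^2)>0$.

The term $i=1$ has no frequencies of modulus below $I$. For each term with $i\ge2$, the Fourier coefficients with $|j|\le I+1$ have absolute sum tending to zero as $I\to\infty$, because $P^{1+i}\bar P^{\,1-i}$ is smooth. Adding a trigonometric polynomial of small uniform norm, we therefore obtain a probability density with
$$u_I=(1-1/M)P_0^2,\qquad u_{I+1}=2(1-1/M)P_0P_1,\tag{9}$$
and with any prescribed coefficients $u_j$, for $j<I$ outside $Z$, whose absolute sum tends to zero. The construction is uniform over compact families of pairs $(g,P)$ with $P$ of bounded degree.

*Part 1.* Take $I=J$. We have $\sum_{j<J}|\hat u_j|=O_P(1/\sigma_{J-1})=o_P(1)$. Let $g=(1-\epsilon)g^B+\epsilon g_0$, and choose a trigonometric polynomial between $(1-2\epsilon)g$ and $(1-\epsilon)g$. By the Fejér–Riesz theorem, it equals $|P|^2$ for a polynomial $P$ with no zeros in the closed disc. Then $|P_0|^2=\exp\int\log|P|^2$. Multiply $P$ by a constant of modulus one so that $P_0^2\zeta_J\ge0$. Since $\epsilon$ and $M$ are arbitrary, (8) and (9) give
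$$|u_J(\bar\pi_n)|\ge\exp\int\log g^B-o_P(1).$$
They also give $u_{J-i}(\bar\pi_n)=o_P(1)$ for each fixed $i\ge1$.

The Fourier coefficients of $\pi_0$ tend to zero. So for each polynomial $A$ with $A(0)=1$,
$$\int|A|^2\,d\bar\pi_n\ge\Big|\int z^{-J}A^2\,d\bar\pi_n\Big|\ge\exp\int\log g^B-o_P(1).$$
Szegő's theorem (Grenander and Szegő, 1958) states that $\inf_A\int|A|^2g=\exp\int\log g$ for every density $g$. Each $g\ne g^B$ in $\Pi_0$ thus has a neighborhood that contains $\bar\pi_n$ with probability tending to zero. Compactness gives convergence to $g^B$.

The gaps between consecutive numbers $\log\lambda_j^{-2}$ tend to infinity. Discard each $n$ for which $\log n$ is closer to an end of its gap than the square root of the gap's length. The remaining sample sizes have logarithmic density one and satisfy the hypothesis.

*Part 2.* Here $f=g^B=1$. Take $n=\lceil\lambda_{J-1}^{-2}\rceil$. Then $\hat u_{J-1}$ is asymptotically standard complex Gaussian, so the event $0.55\le|\hat u_{J-1}|\le0.6$ has a positive limiting probability.

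On this event, use the construction with $I=J-1$, $M=100$ and $P=P_0+P_1z$, where
$$0.99\,P_0^2=\hat u_{J-1},\qquad|P_1|^2=0.3,\qquad P_0P_1\zeta_J\ge0.$$
The density $g=|P|^2+0.7-|P_0|^2$ belongs to $\Pi_0$, because $Z=\{1\}$, and it exceeds $|P|^2$ by at least $0.09$. Also, $\sum_{j<J-1}|\hat u_j|=o_P(1)$. By (9), we may apply (8) with $c_0=0.8$. Up to terms that are $o_P(1)$, it gives
$$|u_J(\bar\pi_n)|\ge0.8,\qquad|u_{J-1}(\bar\pi_n)|\ge0.55,\qquad u_{J-2}(\bar\pi_n)=0.$$

Choose $w$ with $|w|=1/2$ so that $wu_{J-1}(\bar\pi_n)$ has the same argument as $u_J(\bar\pi_n)$. Then
$$1.35-o_P(1)\le\Big|\int z^{-J}(1+wz)^2\,d\bar\pi_n\Big|\le\int|1+wz|^2\,d\bar\pi_n\le1.25+|u_1(\bar\pi_n)|.$$
Hence $\liminf\Pr(|u_1(\bar\pi_n)|\ge1/20)>0$ along these sample sizes. Along those of part 1, $u_1(\bar\pi_n)\to0$ in probability. So $\bar\pi_n$ has no limit in distribution. ∎
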